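# Plausible GMM When the Model Is Right: Coverage Guarantees for Attenuated Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plausible GMM places a prior on violations of the moment conditions. Its credible intervals are justified by their coverage when the violation is drawn from that prior. We show that they can have coverage arbitrarily close to zero when the moment conditions hold exactly, and we give a repair that applies to every symmetric prior. The part of the violation that the overidentifying restrictions can detect is multiplied by a random scale with a nonincreasing density. In the Gaussian limit experiment for strongly identified, locally misspecified GMM, equal-tailed credible intervals then have exact ex ante coverage under the modified prior and at least nominal frequentist coverage under correct specification. This holds for every level, linear target and number of moments. Posterior probabilities for the direction of misspecification also become valid p-values. The proofs rest on a sharp, dimension-free inequality for ratios of positive supersolutions of the Ornstein–Uhlenbeck equation.

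## 1. Introduction

Researchers who estimate a model by the generalized method of moments (GMM) are seldom sure that its moment conditions hold. Chernozhukov, Hansen, Kong and Wang (2025), henceforth CHKW, propose to express this doubt through a prior on the vector $\mu$ of violations. They combine that prior with the quasi-likelihood of Chernozhukov and Hong (2003), and call the method plausible GMM (PGMM).

The frequentist case for PGMM credible sets is an *ex ante* one, as in Conley, Hansen and Rossi (2012): nature is assumed to draw $\mu$ from the researcher's prior. This leaves out a basic possibility, namely that the researcher's doubts were unfounded and $\mu=0$.

One expects that allowing for misspecification can then only make inference conservative. This is true for centered Gaussian priors, by a variance comparison in CHKW, and it agrees with their simulations. It is false in general. A non-Gaussian posterior can mistake noise in the overidentifying restrictions for strong evidence about the direction of the bias. With two moments, coverage under correct specification can be arbitrarily close to zero.

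We show that one modification of the prior removes this failure, whatever the prior's shape. A violation has two parts. The first biases efficient GMM and cannot be detected. The second can be detected and causes no bias. We multiply the second part by a scale $\tau$ with a nonincreasing density, and call the resulting prior *attenuated*. Prior beliefs about the bias of GMM are unchanged.

Our main result concerns the Gaussian limit experiment. For every symmetric attenuated prior, the equal-tailed $1-\alpha$ credible interval for any linear target has coverage at least $1-\alpha$ when $\mu=0$. The prior may be discrete, multimodal, sparse, heavy-tailed or dependent across moments. Coverage could also be forced by enlarging an interval until it contains the usual GMM interval. Our result needs no enlargement, so the interval keeps its Bayesian interpretation and its exact ex ante coverage.

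A second result concerns the posterior for $\mu$, which CHKW use to assess the specification. Under the same priors, the posterior probability that the bias has a given sign is a valid p-value for the null of correct specification.

The closest statistical precedent is Casella and Berger (1987). For a one-dimensional location problem, they compare the one-sided p-value with posterior probabilities under symmetric unimodal priors, observation by observation. In several dimensions the posterior chooses a direction after seeing the data, and that comparison no longer controls the error rate. Marchand and Strawderman (2006) bound the coverage of credible intervals for a restricted scalar parameter. Müller and Norets (2016) construct priors that induce coverage at a given level in a given problem. Our condition is instead a shape restriction on one scalar hyperprior, and it covers all levels and linear targets at once.

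In econometrics, Armstrong and Kolesár (2021) obtain worst-case coverage over a known set of violations. CHKW obtain a similar guarantee from unions of intervals. Andrews, Barnhard and Carlson (2026) obtain ex ante coverage over rotation-invariant priors. Kline (2026) treats exchangeable violations as the number of moments grows. These results do not give the coverage of a PGMM credible interval when a general prior is wrong. The split of a violation into testable and untestable parts is classical; see Newey (1985).

Our main tool says that the log ratio of two marginal likelihoods of the attenuated type is, under the null, no more dispersed than a standard logistic variable. Its proof uses a weighted Poincaré inequality due to Arnaudon, Bonnefont and Joulin (2018), which builds on Brascamp and Lieb (1976) and Helffer and Sjöstrand (1994). The ratio inequality, and the minimum principle that turns it into a coverage statement, appear to be new.

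Section 2 describes the approach and Section 3 gives two examples. Section 4 states the formal results, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Approach: Main Ideas

### 2.1 Plausible Moment Restrictions in the Limit Experiment

There are $q$ moments and $k<q$ parameters. Under local misspecification, the population moments at the true value $\theta_*$ equal $\mu_*/\sqrt T$. Write $h=\sqrt T(\theta-\theta_*)$. In the limit, the scaled sample moments are

$$
W+Gh,\qquad W=\mu_*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega).
$$

The Jacobian $G$ has rank $k$, and $\Omega$ is positive definite. When $\mu_*$ is random, it is independent of $\varepsilon$. For a prior $\pi$ on the scaled violation, the PGMM quasi-posterior is

$$
\Pi(dh,d\mu\mid W)\propto \exp\left(-\tfrac12\|W+Gh-\mu\|^2_{\Omega^{-1}}\right)dh\,\pi(d\mu).\tag{1}
$$

This is also the exact posterior in a linear model with known Gaussian error covariance and a flat prior on $\theta$.

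Fix a target $a^\top\theta$ with $a\neq0$, and define

$$
U=\Pi(a^\top h\le0\mid W).
$$

The equal-tailed $1-\alpha$ credible interval covers the truth exactly when $\alpha/2\le U\le1-\alpha/2$. We therefore study the distribution of $U$.

### 2.2 Quasi-Bayes with Attenuated Priors

Let

$$
V=(G^\top\Omega^{-1}G)^{-1},\qquad B=VG^\top\Omega^{-1},\qquad P=GB.
$$

Choose a $(q-k)\times q$ matrix $K$ with $KG=0$ and $K\Omega K^\top=I$. Up to sign, $B\mu$ is the bias of efficient GMM. The vector $R=KW$ collects the overidentifying restrictions, and $\|R\|^2$ is the $J$-statistic.

Start from any symmetric random vector $\nu$ that describes beliefs about misspecification. The attenuated prior is the law of

$$
\mu=P\nu+\tau(I-P)\nu,\tag{2}
$$

where $\tau\ge0$ has a nonincreasing density. Thus $B\mu=B\nu$ and $K\mu=\tau K\nu$. The researcher keeps her beliefs about the bias, but allows that it may leave a weaker trace in the overidentifying restrictions than $\nu$ suggests.

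Uniform, half-normal, half-Cauchy and exponential laws for $\tau$ all qualify. Hyperpriors of this kind are already standard for scale parameters (Gelman, 2006). In a linear instrumental variables model, $P\nu$ corresponds to direct effects of the instruments that are proportional to the first stage, and $\tau$ scales the remaining direct effects.

Since $\|y\|^2_{\Omega^{-1}}=\|By\|^2_{V^{-1}}+\|Ky\|^2$, the posterior (1) factors. The posterior of $\mu$ depends only on $R$, and $h\mid\mu,W\sim\mathcal N(B\mu-BW,V)$. Set

$$
X=\frac{a^\top BW}{\sqrt{a^\top Va}},\qquad \xi=\frac{a^\top B\mu}{\sqrt{a^\top Va}}.
$$

With $\Phi$ the standard normal distribution function,

$$
U=\int\Phi(X-\xi)\,\Pi(d\mu\mid R).\tag{3}
$$

Under correct specification, $X$ and $R$ are independent and standard normal. The posterior of $\xi$ is then driven entirely by noise. Attenuation limits how far that noise can move it.

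## 3. Illustrations

### 3.1 A Two-Point Prior

Take $q=2$, $G=(1,0)^\top$, $\Omega=I$ and $a=1$. Let $\nu=\pm(d,b)^\top$ with equal probabilities, where $d,b>0$. The researcher believes that GMM is biased by $d$ standard errors, in a direction that the second moment reveals.

Without attenuation, the posterior odds of the two signs are $e^{2bR}$. As $d\to\infty$, the coverage of the 95% interval under correct specification tends to $\mathbb P(|R|\le\log(39)/(2b))$. This is about 64% for $b=2$ and 29% for $b=5$.

It is not enough to add an arbitrary hyperprior that reaches zero.

**Proposition 1 (Failure without attenuation).** *In this example, let $\mathcal C(d,b)$ be the coverage of the equal-tailed $1-\alpha$ interval when $\mu_*=0$, where $\alpha\in(0,1)$.*

*(i) If $\tau\equiv1$, then $\inf_{d,b}\mathcal C(d,b)=0$.*

*(ii) If $\tau$ is independent of $\nu$ and has density proportional to $t^\kappa$ on $[0,1]$, for any $\kappa>0$, then $\inf_{d,b}\mathcal C(d,b)<1-\alpha$.*

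*Proof.* See Appendix 6.6.

For $\kappa=0$, Theorem 1 below gives $\mathcal C(d,b)\ge1-\alpha$ for all $d$ and $b$. So the boundary within this family of hyperpriors is sharp. A uniform prior on $\tau$ protects coverage, while a uniform prior on $\tau^2$ does not.

### 3.2 Moments with Unknown Correlations

Suppose $Z_1,\dots,Z_m$ are jointly normal moment statistics, each standard normal under the null. Their correlations are unknown. For fixed positive weights $w_j$, define

$$
\bar p=\frac{\sum_jw_je^{Z_j^2/2}\,\Phi(-Z_j)}{\sum_jw_je^{Z_j^2/2}}.\tag{4}
$$

This is the model-averaged posterior probability of a negative sign, where model $j$ puts a flat prior on a shift in the direction of $Z_j$. The weights strongly favor the most extreme statistic. Even so, Corollary 2 shows that $\mathbb P(\bar p\le u)\le u$ for every $u<1/2$ and every correlation matrix. Equality holds when all the $Z_j$ coincide. By comparison, the Cauchy combination test of Liu and Xie (2020) is justified under general Gaussian dependence by an approximation as $u\to0$.

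## 4. Theoretical Results

### 4.1 Notation

We write $\phi$ for the standard normal density, $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and $\mathbb E_\gamma$ for expectation under $\gamma$. For a positive definite matrix $A$, $\|y\|_A^2=y^\top Ay$. The Ornstein–Uhlenbeck operator and its shift are

$$
\mathcal Lg(r)=-\Delta g(r)+r^\top\nabla g(r),\qquad \mathcal Ag=g+\mathcal Lg.
$$

A *supersolution* is a $C^2$ function $g$ with $\mathcal Ag\ge0$ everywhere.

### 4.2 Coverage of Credible Intervals

**Assumption 1 (Prior).** *The scale is $\tau=\upsilon\bar\tau$, where $\bar\tau\ge0$ and $\upsilon$ is uniform on $[0,1]$ and independent of $(\nu,\bar\tau)$. The pairs $(\nu,\bar\tau)$ and $(-\nu,\bar\tau)$ have the same law.*

By Khinchine's representation (see Olshen and Savage, 1970), the first condition says that, given $\nu$, the scale has a nonincreasing density on $(0,\infty)$ and possibly an atom at zero. The law of $\nu$ is restricted only by symmetry.

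**Theorem 1 (Coverage).** *Consider the limit experiment of Section 2.1, with the prior (2) and Assumption 1. Fix $a\ne0$ and $u\in(0,1/2)$.*

*(i) If $\mu_*$ is drawn from the prior, then $U$ is uniform on $[0,1]$.*

*(ii) If $\mu_*=0$, then*

$$
\mathbb P(U\le u)\le u\qquad\text{and}\qquad\mathbb P(U\ge1-u)\le u.\tag{5}
$$

*Hence every equal-tailed $1-\alpha$ credible interval for $a^\top\theta$ has coverage at least $1-\alpha$.*

*(iii) Suppose $\nu=\nu_0+G\beta$, where $(\nu_0,\tau)$ satisfies Assumption 1 and $\beta\sim\mathcal N(0,S)$ is independent of it. Then (5) also holds when $\mu_*=G\beta_*$ and $\beta_*\sim\mathcal N(0,S_*)$, for every $0\preceq S_*\preceq S$.*

*(iv) For any fixed $\mu_*$, each probability in (5) is at most $\Phi\big(\Phi^{-1}(u)+\|\mu_*\|_{\Omega^{-1}}\big)$.*

*Proof.* See Appendix 6.3.

Part (i) is the familiar ex ante property, and it holds for any prior. Part (ii) is the main result. Its bound is attained when $\nu=0$. It is also approached in Section 3.1, with uniform $\tau$, as $d$ and then $b$ diverge.

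Part (iii) covers misspecification that no overidentification test can see. If the prior contains a Gaussian component of that kind, its variance need only be an upper bound on the true one. Part (iv) says that the one-sided error over a ball $\|\mu_*\|_{\Omega^{-1}}\le M$ never exceeds the worst case for efficient GMM over the same ball.

### 4.3 Posterior Evidence about Misspecification

The next result applies to (2). It also applies to the ordinary hierarchical prior $\mu=\tau\nu$, in which $\tau$ scales the whole violation.

**Theorem 2 (Posterior signs are p-values).** *Consider the limit experiment under Assumption 1, with either the prior (2) or the prior $\mu=\tau\nu$. Let $\psi:\mathbb R^q\to[0,1]$ be measurable, with $\psi(-\nu)=1-\psi(\nu)$. Let $U_\psi$ be the posterior mean of $\psi(\nu)$. If $K\mu_*=0$, then*

$$
\mathbb P(U_\psi\le u)\le u\qquad\text{for all }u\in(0,1/2).
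$$

*Proof.* See Appendix 6.4.

For example, take $\psi(\nu)=\mathbf 1\{a^\top B\nu<0\}+\frac12\mathbf 1\{a^\top B\nu=0\}$. When the model is correct, the posterior assigns probability at least 97.5% to one sign of the bias in at most 5% of samples. No correction is needed for the number of moments or for the number of patterns of violation that the prior entertains.

For the ordinary hierarchical prior, we obtain a weaker coverage bound.

**Corollary 1.** *Under Assumption 1 with the prior $\mu=\tau\nu$, and with $\mu_*=0$, the equal-tailed $1-\alpha$ interval for $a^\top\theta$ misses the truth with probability at most $\alpha\{2+\log(1/\alpha)\}$.*

### 4.4 A Dimension-Free Inequality

Theorems 1 and 2 rest on the following result.

**Theorem 3 (Ratio inequality).** *Let $g_1,g_2$ be positive supersolutions on $\mathbb R^n$, and let $0<\lambda<1$. Put*

$$
p_1=\gamma(g_1\le\lambda g_2),\qquad p_2=\gamma(g_2\le\lambda g_1).
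$$

*Then*

$$
p_1p_2\le\lambda^2(1-p_1)(1-p_2).\tag{6}
$$

*Equality holds for $n=1$, $g_1(r)=\Phi(-r)/\phi(r)$ and $g_2(r)=\Phi(r)/\phi(r)$.*

*Proof.* See Appendix 6.1.

We may rescale $g_1$ by any positive constant. So (6) says that any two quantiles of $\log(g_1/g_2)$ are at most as far apart as the same quantiles of the standard logistic law. No symmetry is assumed.

**Corollary 2.** *Let $Z_1,\dots,Z_m$ be jointly normal with standard normal marginals. The statistic (4) satisfies $\mathbb P(\bar p\le u)\le u$ for all $u\in(0,1/2)$.*

Both corollaries are proved in Appendix 6.4.

### 4.5 Large-Sample Coverage of the Quasi-Posterior

Let $\widehat m(\theta)$ be the sample moments and $\widehat\Omega(\theta)$ a positive definite estimate of their covariance. Let $\widehat P$ estimate $P$, and set $\widehat\mu=\widehat P\nu+\tau(I-\widehat P)\nu$. The marginal quasi-posterior is

$$
p_T(\theta)\propto\pi_\Theta(\theta)\,\mathbb E_{\nu,\tau}\exp\left(-\tfrac12\big\|\sqrt T\,\widehat m(\theta)-\widehat\mu\big\|^2_{\widehat\Omega(\theta)^{-1}}\right).
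$$

**Assumption 2 (GMM regularity).** *The dimensions are fixed, and $\theta_*$ is interior to $\Theta\subseteq\mathbb R^k$.*

*(i) $W_T=\sqrt T\,\widehat m(\theta_*)\to_d\mu_*+\varepsilon$, and $\widehat P\to_pP$.*

*(ii) Uniformly over $h$ in compact sets, $\sqrt T\,\widehat m(\theta_*+h/\sqrt T)-W_T-Gh\to_p0$ and $\widehat\Omega(\theta_*+h/\sqrt T)\to_p\Omega$.*

*(iii) There are $c>0$ and $C_T=O_p(1)$ such that, with probability approaching one, for all $\theta\in\Theta$,*

$$
\sqrt T\|\widehat m(\theta)\|\ge c\sqrt T\|\theta-\theta_*\|-C_T,\qquad \widehat\Omega(\theta)\preceq c^{-1}I.
$$

*(iv) The density $\pi_\Theta$ is bounded, and is continuous and positive at $\theta_*$. Also $\mathbb E[(1+\tau)^k\|\nu\|^k]<\infty$.*

These conditions impose strong identification and allow nonsmooth sample moments. Probabilities include the draw of $\mu_*$ when it is random.

**Theorem 4 (Large-sample coverage).** *Under Assumptions 1 and 2, the coverage of the equal-tailed $1-\alpha$ interval for $a^\top\theta$ computed from $p_T$ converges to its coverage in the limit experiment. The limit equals $1-\alpha$ in case (i) of Theorem 1. It is at least $1-\alpha$ in cases (ii) and (iii).*

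*Proof.* See Appendix 6.5.

## 5. Conclusion

A prior over misspecification can invalidate inference in a correctly specified model. In strongly identified models with local priors, a nonincreasing hyperprior on the size of the testable violation prevents this for every symmetric prior. It preserves beliefs about the bias, and the credible interval needs no adjustment.

The guarantee is for equal-tailed intervals. We make no claim about highest-density sets, weak identification or non-local priors in nonlinear models. When the hyperprior scales the whole violation, we prove the exact bound for posterior signs but only Corollary 1 for coverage. Whether nominal coverage holds in that case remains open.

## 6. Appendix: Proofs

### 6.1 Proof of Theorem 3

The first lemma is a Gaussian case of the generalized Brascamp–Lieb inequality of Arnaudon, Bonnefont and Joulin (2018). We prove it under the regularity that we need.

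**Lemma 1.** *Let $w>0$ have a locally Lipschitz gradient, with $\mathcal Aw\ge0$ almost everywhere. Let $f$ be bounded and locally Lipschitz, and let $m\ge0$ be $\gamma$-integrable. If $\|\nabla f\|^2\le m\,\mathcal Aw/w$ almost everywhere, then $\operatorname{Var}_\gamma(f)\le\mathbb E_\gamma m$.*

*Proof.* For $\chi\in C_c^\infty$, integration by parts gives

$$
\mathbb E_\gamma\left[\chi^2\frac{\mathcal Aw}{w}\right]
=\mathbb E_\gamma\left[\chi^2+2\chi\frac{\nabla\chi^\top\nabla w}{w}-\chi^2\frac{\|\nabla w\|^2}{w^2}\right]
\le\mathbb E_\gamma\left[\chi^2+\|\nabla\chi\|^2\right].
$$

Apply this to each partial derivative of $\varphi\in C_c^\infty$ and sum. Since $\partial_i\mathcal L\varphi=\mathcal A\partial_i\varphi$,

$$
\mathbb E_\gamma\left[\|\nabla\varphi\|^2\frac{\mathcal Aw}{w}\right]
\le\sum_i\mathbb E_\gamma[\partial_i\varphi\,\mathcal A\partial_i\varphi]
=\mathbb E_\gamma(\mathcal L\varphi)^2.
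$$

By Cauchy–Schwarz,

$$
\mathbb E_\gamma[f\mathcal L\varphi]=\mathbb E_\gamma[\nabla f^\top\nabla\varphi]
\le(\mathbb E_\gamma m)^{1/2}\big(\mathbb E_\gamma(\mathcal L\varphi)^2\big)^{1/2}.
$$

The functions $\mathcal L\varphi$ are dense in the mean-zero subspace of $L^2(\gamma)$, as one sees by smoothly truncating Hermite polynomials. The claim follows. ∎

We now prove (6). Assume first that the sets $\{g_1=\lambda g_2\}$ and $\{g_2=\lambda g_1\}$ are null. This holds for all but countably many $\lambda$. The remaining values follow by taking limits from above.

**Step 1: a concave combination.** For $y\in(0,\infty)^2$, define $N(y)>0$ by

$$
N(y)^2=\begin{cases}
(1-\lambda^2)y_1^2,&y_1\le\lambda y_2,\\
(1-\lambda^2)y_2^2,&y_2\le\lambda y_1,\\
2\lambda y_1y_2-\lambda^2(y_1^2+y_2^2),&\text{otherwise}.
\end{cases}
$$

The third expression equals both

$$
(1-\lambda^2)y_1^2-(y_1-\lambda y_2)^2\quad\text{and}\quad(1-\lambda^2)y_2^2-(y_2-\lambda y_1)^2.
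$$

It is positive when $\lambda\le y_1/y_2\le1/\lambda$. So the three pieces join with matching first derivatives, and $\nabla N$ is locally Lipschitz.

Each piece is concave, because $\sqrt{v^2-t^2}$ is concave on $v>|t|$. Hence $N$ is concave. Being concave and positive on the quadrant, it is nondecreasing in each argument. It is also homogeneous of degree one. Off the two joining rays, put $H=-\nabla^2N\succeq0$. Both $\nabla N$ and $NH$ are bounded.

Let $g=(g_1,g_2)^\top$ and $w=N(g)$. The chain rule and Euler's identity give, almost everywhere,

$$
\mathcal Aw=\sum_{j=1}^2\partial_jN(g)\,\mathcal Ag_j+\sum_{i=1}^n(\partial_ig)^\top H(g)\,\partial_ig
\ \ge\ \sum_{i=1}^n(\partial_ig)^\top H(g)\,\partial_ig .
$$

**Step 2: a matrix that is not positive definite.** Choose $v\in\mathbb R^2\setminus\{0\}$ with $v^\top\mathbb E_\gamma\nabla N(g)=0$. Put $f=v^\top\nabla N(g)$, so that $\mathbb E_\gamma f=0$. Then $\partial_if=-v^\top H(g)\partial_ig$. Cauchy–Schwarz for the form $H(g)$ gives

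$$
\|\nabla f\|^2\le\big(v^\top H(g)v\big)\,\mathcal Aw.
$$

Lemma 1 therefore yields $\mathbb E_\gamma f^2\le\mathbb E_\gamma[N(g)\,v^\top H(g)v]$. Since $\frac12\nabla^2(N^2)=\nabla N\nabla N^\top-NH$, this says that $v^\top\mathsf Mv\le0$, where

$$
\mathsf M=\tfrac12\mathbb E_\gamma\big[\nabla^2(N^2)(g)\big]
=\begin{pmatrix}(1-\lambda^2)p_1-\lambda^2p_0&\lambda p_0\\ \lambda p_0&(1-\lambda^2)p_2-\lambda^2p_0\end{pmatrix}
$$

and $p_0=1-p_1-p_2$.

**Step 3: the determinant.** In the direction $(1,1)^\top$, the quadratic form of $\mathsf M$ equals

$$
(1-\lambda^2)(p_1+p_2)+2\lambda(1-\lambda)p_0>0.
$$

Together with Step 2, this gives $\det\mathsf M\le0$. Direct calculation shows

$$
\det\mathsf M=(1-\lambda^2)\big\{(1-\lambda^2)p_1p_2-\lambda^2p_0\big\}
=(1-\lambda^2)\big\{p_1p_2-\lambda^2(1-p_1)(1-p_2)\big\}.
$$

This proves (6).

For the equality case, $M=\Phi/\phi$ satisfies $M'=1+rM$. Hence $M''=M+rM'$, that is, $\mathcal AM=0$. With $g_1(r)=M(-r)$ and $g_2(r)=M(r)$, we have $p_1=p_2=\lambda/(1+\lambda)$. ∎

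### 6.2 A One-Dimensional Minimum Principle

Fix $u\in(0,1/2)$ and put $z=\Phi^{-1}(u)<0$. For $c<0$ and $0<s\le1/2$, define

$$
\rho(s,c)=\min_{d\in\mathbb R}\{(1-s)\Phi(c-d)+s\Phi(c+d)\},\qquad D_c(t)=\Phi(c+t)-\Phi(c-t).
$$

The unique minimizer $d\ge0$ solves

$$
\frac{\phi(c-d)}{\phi(c+d)}=e^{2cd}=\frac{s}{1-s}.\tag{7}
$$

By the envelope theorem, $\partial_s\rho=D_c(d)$, which is positive for $s<1/2$, and $\partial_c\rho=2s\phi(c+d)$. Also

$$
\rho(1/2,c)=\Phi(c),\qquad s-|c|\phi(0)\le\rho(s,c)<s.
$$

So for each $c\in[z,0)$ there is a unique $s(c)\in(u,1/2]$ with $\rho(s(c),c)=u$. This function is continuous, $s(z)=1/2$, and $s(c)\to u$ as $c\uparrow0$. On $(z,0)$ it is below $1/2$ and differentiable, with

$$
s'(c)=-\frac{2s(c)\,\phi(c+d)}{D_c(d)}.\tag{8}
$$

Write $\lambda(c)=s(c)/(1-s(c))$.

**Lemma 2.** *Let $F:\mathbb R\to[0,1]$ be nonincreasing and left-continuous. Suppose that*

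$$
F(x_1)F(x_2)\le\lambda(c)^2\,(1-F(x_1))(1-F(x_2))\tag{9}
$$

*whenever $c=(x_1+x_2)/2$ lies in $(z,0)$. Then $\int F\phi\le u$.*

*Proof.* For $z\le c<0$ and $y\le c$, define the continuous function

$$
J(c,y)=\int_y^{2c-y}\big(s(c)-F(x)\big)\phi(x)\,dx.
$$

We show that $J\ge0$. Letting $y\to-\infty$ then gives $\int F\phi\le s(c)$, and letting $c\uparrow0$ completes the proof.

**Step 1: two boundaries.** Clearly $J(c,c)=0$.

Next consider $c=z$. Inequality (9) implies $F(x_1)+F(x_2)\le1$. By a limit, this also holds for almost every pair $x_1>x_2$ with midpoint $z$. For such a pair, $F(x_1)\le F(x_2)$ and $\phi(x_1)\ge\phi(x_2)$. Therefore

$$
\phi(x_1)F(x_1)+\phi(x_2)F(x_2)\le\tfrac12\{\phi(x_1)+\phi(x_2)\}.
$$

Integrating gives $J(z,y)\ge0$.

**Step 2: a negative minimum.** Suppose $J(c_0,y_0)<0$. For small $\epsilon>0$, the function $J(c,y)+\epsilon(c-y)$ has a negative minimum on the compact set $\{z\le c\le c_0,\ y_0\le y\le c\}$. By Step 1, a minimizer $(c,y)$ has $c>z$ and $y<c$. Increasing $y$ and decreasing $c$ are both feasible there, so the one-sided derivatives satisfy

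$$
\partial_y^+J\ge\epsilon,\qquad\partial_c^-J\le-\epsilon.\tag{10}
$$

At this point write $t=c-y$, $x_1=c+t$, $x_2=y$, $\phi_i=\phi(x_i)$, $s=s(c)$ and $\lambda=\lambda(c)$. Put

$$
\delta_1=s-F(x_1),\qquad\delta_2=F(x_2)-s.
$$

Since $F(x_1)\le F(x_2)$, inequality (9) gives $\delta_1\ge0$. Monotonicity and left-continuity of $F$ give

$$
\partial_y^+J\le\phi_2\delta_2-\phi_1\delta_1,\qquad
\partial_c^-J=s'(c)D_c(t)+2\phi_1\delta_1.\tag{11}
$$

By (10) and (11), $\delta_2>0$ and $\delta_1/\delta_2<\phi_2/\phi_1$.

**Step 3: using the constraint.** Let

$$
\eta=\frac{s(1-s)}{1-2s},\qquad\text{so that}\qquad s=\eta(1-\lambda).
$$

Substitute $F(x_1)=s-\delta_1$ and $F(x_2)=s+\delta_2$ into (9) and expand. The result is $\eta(\delta_2-\delta_1)\le\delta_1\delta_2$. Dividing by $\delta_2$,

$$
\delta_1\ge\eta\left(1-\frac{\delta_1}{\delta_2}\right)>\eta\left(1-\frac{\phi_2}{\phi_1}\right).\tag{12}
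$$

As $\delta_1\le s=\eta(1-\lambda)$, we get $e^{2ct}=\phi_2/\phi_1>\lambda$. By (7), this means $t<d$.

**Step 4: the contradiction.** Define

$$
\omega(t)=\frac{\phi(c+t)-\phi(c-t)}{D_c(t)}
=|c|-\frac{\int_0^tv\sinh(|c|v)\,e^{-v^2/2}dv}{\int_0^t\cosh(|c|v)\,e^{-v^2/2}dv}.
$$

The second form follows from $\phi'(x)=-x\phi(x)$. The last ratio is a weighted average over $[0,t]$ of the increasing function $v\tanh(|c|v)$. Hence $\omega$ is decreasing.

By (7), $s\phi(c+d)=\eta\{\phi(c+d)-\phi(c-d)\}$. So (8) reads $s'(c)=-2\eta\,\omega(d)$. By (12), $\phi_1\delta_1>\eta\,\omega(t)D_c(t)$. Substituting both into (11) gives

$$
\partial_c^-J>2\eta D_c(t)\{\omega(t)-\omega(d)\}\ge0.
$$

This contradicts (10). ∎

### 6.3 Proof of Theorem 1

Let $n=q-k$ and $e_b(r)=\exp(b^\top r-\|b\|^2/2)$. For bounded measurable $\psi$, define the prior expectation

$$
g_\psi(r)=\mathbb E\big[\psi(\nu)\,e_{\tau K\nu}(r)\big].
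$$

The posterior mean of $\psi(\nu)$ is $g_\psi(R)/g_{\mathbf 1}(R)$, where $\mathbf 1$ is the constant function.

**Lemma 3.** *Under Assumption 1, $g_\psi$ is a supersolution whenever $\psi\ge0$. Also $g_\psi(-r)=g_{\psi(-\cdot)}(r)$ for every bounded measurable $\psi$.*

*Proof.* Differentiation shows that $\mathcal Le_{tb}=t\,\partial_te_{tb}$. Hence

$$
\mathcal A\int_0^1e_{tb}\,dt=\int_0^1\partial_t(te_{tb})\,dt=e_b.
$$

We have $e_b(r)=e^{\|r\|^2/2}e^{-\|r-b\|^2/2}$. Its derivatives in $r$ are therefore bounded on compact sets, uniformly in $b$, and we may differentiate under the expectation. Integrating first over $\upsilon$ gives

$$
\mathcal Ag_\psi=\mathbb E[\psi(\nu)\,e_{\bar\tau K\nu}]\ge0.
$$

The second claim follows from the symmetry in Assumption 1. ∎

**Part (i).** If $\mu_*$ is drawn from the prior, then $X=\xi_*+Z$, where $\xi_*$ is the value of $\xi$ at $\mu_*$. Here $Z$ is standard normal and independent of $(\mu_*,R)$, because $B\Omega K^\top=0$. By (3), $U$ is the conditional distribution function of $X$ given $R$, evaluated at $X$. That function is continuous, so $U$ is uniform.

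**Part (ii).** Under (2), $\xi=a^\top B\nu/\sqrt{a^\top Va}$ is an odd function of $\nu$ alone. This is where we use that $\tau$ leaves the bias unchanged.

Write (3) as $U(X,R)$, and put

$$
F(x)=\gamma\{r:U(x,r)\le u\}.
$$

Since $U(x,r)$ is continuous and increasing in $x$, the function $F$ is nonincreasing and left-continuous. By independence of $X$ and $R$, $\mathbb P(U\le u)=\int F\phi$. By Lemma 2, it is enough to verify (9).

Take $x_1,x_2$ with midpoint $c\in(z,0)$, and define

$$
f_1(\nu)=\Phi(x_1-\xi)-u,\qquad f_2(\nu)=\Phi(x_2+\xi)-u.
$$

Then $\gamma(g_{f_1}\le0)=F(x_1)$. By the symmetry in Lemma 3, $\gamma(g_{f_2}\le0)=F(x_2)$.

Choose any $s\in(s(c),1/2)$ and put $\lambda=s/(1-s)$. The arguments $x_1-\xi$ and $x_2+\xi$ have midpoint $c$ for every $\xi$. Since $\rho(s,c)>u$, both

$$
\psi_1=f_1+\lambda f_2\qquad\text{and}\qquad\psi_2=f_2+\lambda f_1
$$

are strictly positive. By Lemma 3, $g_{\psi_1}$ and $g_{\psi_2}$ are positive supersolutions. Moreover,

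$$
g_{\psi_1}-\lambda g_{\psi_2}=(1-\lambda^2)g_{f_1},\qquad
g_{\psi_2}-\lambda g_{\psi_1}=(1-\lambda^2)g_{f_2}.
$$

Theorem 3 thus applies with $p_1=F(x_1)$ and $p_2=F(x_2)$. Letting $s\downarrow s(c)$ gives (9), and so $\mathbb P(U\le u)\le u$. The other tail follows from $U(-x,-r)=1-U(x,r)$.

**Part (iii).** Write $\beta=\beta_1+\beta_2$ with independent centered Gaussian terms of covariances $S-S_*$ and $S_*$. Put $\nu_1=\nu_0+G\beta_1$. Then $(\nu_1,\tau)$ satisfies Assumption 1.

Since $KG=0$, the data do not update $\beta_2$. Integrating it out gives

$$
h\mid\nu_1,\tau,W\sim\mathcal N(B\nu_1-BW,\ V+S_*).
$$

Under the stated truth, $BW\sim\mathcal N(0,V+S_*)$ is independent of $R\sim\gamma$. The proof of part (ii) applies with $(\nu_1,V+S_*)$ in place of $(\nu,V)$.

**Part (iv).** By the Neyman–Pearson lemma, an event of probability at most $u$ under $\mathcal N(0,\Omega)$ has probability at most $\Phi(\Phi^{-1}(u)+\|\mu_*\|_{\Omega^{-1}})$ under $\mathcal N(\mu_*,\Omega)$. Apply this to the two events in (5). ∎

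### 6.4 Proofs of Theorem 2 and the Corollaries

*Theorem 2.* Under either prior, $K\mu=\tau K\nu$. Hence $U_\psi=g_\psi(R)/\{g_\psi(R)+g_{1-\psi}(R)\}$, and $R\sim\gamma$. Both functions are positive, since $\mathbb E\psi(\nu)=1/2$. By Lemma 3, they are supersolutions and $g_{1-\psi}(r)=g_\psi(-r)$.

Apply Theorem 3 with $\lambda=u/(1-u)$. Then $p_1=p_2=\mathbb P(U_\psi\le u)$. Inequality (6) gives $p_1\le\lambda(1-p_1)$, that is, $p_1\le u$. ∎

*Corollary 1.* Take $\psi$ as in the example after Theorem 2. Whenever $\psi(\nu)>0$ we have $\xi\le0$, so (3) gives $U\ge\Phi(X)U_\psi$. The variable $\Phi(X)$ is uniform and independent of $U_\psi$. With $u=\alpha/2$, Theorem 2 gives

$$
\mathbb P(U\le u)\le\int_0^1\mathbb P(U_\psi\le u/v)\,dv\le2u+u\log\frac1{2u}.
$$

The other tail has the same bound by symmetry. ∎

*Corollary 2.* Write $Z_j=\omega_j^\top R$ with unit vectors $\omega_j$ and $R\sim\gamma$. With $M=\Phi/\phi$, put

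$$
g_1(r)=\sum_jw_jM(-\omega_j^\top r),\qquad g_2(r)=g_1(-r).
$$

Both are positive and satisfy $\mathcal Ag_i=0$. Also $\bar p=g_1(R)/\{g_1(R)+g_2(R)\}$. Conclude as in the proof of Theorem 2. ∎

### 6.5 Proof of Theorem 4

Let $f_T(h)$ be the unnormalized quasi-posterior at $\theta_*+h/\sqrt T$, set to zero outside $\Theta$. Define

$$
f(h;w)=\pi_\Theta(\theta_*)\,\mathbb E_{\nu,\tau}\exp\left(-\tfrac12\|w+Gh-\mu\|^2_{\Omega^{-1}}\right),\qquad Y=(1+\tau)\|\nu\|.
$$

For bounded $h$ and bounded $Y$, the two exponential integrands differ by $o_p(1)$ uniformly, by Assumption 2(i) and (ii). Both are at most one, and the prior mass of $\{Y>L\}$ vanishes as $L\to\infty$. With the continuity of $\pi_\Theta$, this gives $f_T(h)-f(h;W_T)\to_p0$ uniformly on compact sets.

Fix $\epsilon>0$. By Assumption 2(i), (iii) and (iv), there are constants $c',C>0$ with the following property. For large $T$, with probability at least $1-\epsilon$, both $f_T(h)$ and $f(h;W_T)$ are bounded for all $h$ by

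$$
C\,\mathbb E_{\nu,\tau}\exp\left(-c'\big(\|h\|-C(1+Y)\big)_+^2\right).
$$

The integral of this bound over $h$ is at most a constant times $\mathbb E(1+Y)^k$, which is finite. Therefore

$$
\int|f_T(h)-f(h;W_T)|\,dh\to_p0.
$$

The normalizing constant $\int f(h;w)\,dh$ is positive and continuous in $w$, and $W_T$ is tight. So the quasi-posterior probability $U_T$ of $\{a^\top\theta\le a^\top\theta_*\}$ satisfies $U_T-U(W_T)\to_p0$, where $U(\cdot)$ is the continuous function of $W$ given by (3). Hence $U_T\to_dU(W)$.

The limit has no atoms, because $U$ is strictly increasing in $X$, and $X$ has a density given $(R,\mu_*)$. The coverage probabilities therefore converge, and Theorem 1 gives the remaining claims. ∎

### 6.6 Proof of Proposition 1

Here $X=W_1$ and $R=W_2$. Let $w(R)$ be the posterior probability that $\nu=-(d,b)^\top$. It does not depend on $d$. By (3),

$$
U=(1-w(R))\,\Phi(X-d)+w(R)\,\Phi(X+d)\longrightarrow w(R)\qquad\text{as }d\to\infty.
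$$

In case (i), $w(R)=1/(1+e^{2bR})$. The limiting coverage is $\mathbb P(2b|R|\le\log(2/\alpha-1))$, which tends to zero as $b\to\infty$.

In case (ii), as $b\to\infty$, $w(r)$ converges to

$$
w_\kappa(r)=\frac{\int_0^\infty t^\kappa\phi(r+t)\,dt}{\int_0^\infty t^\kappa\{\phi(r+t)+\phi(r-t)\}\,dt}.
$$

For $r>0$, this is a weighted average of the strictly decreasing function $t\mapsto1/(1+e^{2rt})$. Multiplying the weights by the strictly increasing factor $t^\kappa$ lowers the average. Hence $w_\kappa(r)<w_0(r)=\Phi(-r)$ for $\kappa>0$.

By continuity, $\{w_\kappa<\alpha/2\}$ contains a half-line of Gaussian measure greater than $\alpha/2$. The other tail is symmetric. By Fatou's lemma, the coverage is below $1-\alpha$ for some finite $b$ and $d$. ∎
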